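\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Observability from random sets]
{Observability from random measurable sets for backward stochastic evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

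\begin{abstract}
We study backward stochastic evolution equations with a nonpositive self-adjoint generator, observed on a progressively measurable random set of times. When the measure of this set is bounded below by a positive constant, we prove an observability inequality with an explicit constant and with an $L^q(\Omega)$ observation norm, for every $q\in(1,2]$. The observation operator may be random. It has to satisfy an interpolation form of the spectral inequality, with a concave weight $\Phi$ such that $\int_1^\infty\Phi(\lambda)\lambda^{-2}d\lambda<\infty$. The coefficients may be operators, bounded on the corresponding weighted spaces. Examples show that the conditions on $\Phi$, on $q$ and on the law of the measure are optimal in this class. For scalar noise we also give a criterion that applies to arbitrary progressive sets of times. For the stochastic heat equation observed on a region that misses a ball, it is necessary and sufficient for the inequality to hold for all $q\in(1,2]$. This heat equation is not observable before a Brownian hitting time, whereas its fourth order analogue is.
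\end{abstract}

\maketitle

\section{Introduction}

An observability inequality bounds the state of an evolution equation by a partial measurement of the solution, and it is the dual form of null controllability. For parabolic equations, a basic question is how irregular the set of measurements may be. In \cite{LR}, Lebeau and Robbiano controlled the heat equation from an open set by alternating control of low frequencies with free decay; see \cite{Mi} for an abstract version. In \cite{PW}, Phung and Wang treated measurable sets of times by a telescoping series. Measurable sets in space and time were reached in \cite{AEWZ}, and abstract equations in \cite{WZ}. In \cite{MWZ}, M.~Wang and Zhang allowed bounded space-time potentials and organized the iteration by the accumulated measure of the observation times. Spectral inequalities whose exponent is not a power of the eigenvalue were used in \cite{DM} and in the abstract criterion of \cite[Section 4.1]{Xie}, for deterministic equations on a time interval.

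For stochastic equations, the Carleman estimates of \cite{TZ} give null controllability with a second control in the diffusion. In \cite{Lu}, L\"u showed that one control is enough when the noise coefficient does not depend on the space variable, and \cite{YZ} extended this to measurable control regions. In \cite[Theorem 2.1]{LWYZ}, Liu, Wu, Yang and Zhong proved the abstract statement that is our starting point. It says that a spectral inequality with constant $Ne^{N\lambda^\gamma}$, $\gamma<1$, implies mean square observability from every deterministic set of times of positive measure, for bounded scalar noise. In \cite{LuW}, L\"u and Wang treated analytic space-dependent noise on the torus. In \cite{LW}, Liu and Wu extended their result to equations with a drift and to deterministic measurable space-time sets. Certain cylindrical and nonlinear noises are handled in \cite{HP}. On the negative side, Huang and Liu \cite{HL} showed that one control can fail for a smooth noise coefficient.

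To our knowledge, the observation sets in this literature are all deterministic. Here we let the set $E$ of observation times and the observation operator depend on the noise. This models an actuator whose future availability is unknown. The usual telescoping argument does not apply directly, because a density point of $E(\omega)$ is chosen with knowledge of the future. We obtain two improvements of \cite[Theorem 2.1]{LWYZ}.

The first is Theorem \ref{thm:main}, for sets with $|E(\omega)|\ge m>0$ almost surely. It replaces $\lambda^\gamma$ by any concave weight $\Phi$ with $\int_1^\infty\Phi(\lambda)\lambda^{-2}d\lambda<\infty$. It replaces scalar coefficients by operators bounded on the weighted spaces defined by $\Phi$, and the mean square norm by an $L^q(\Omega)$ norm with any $q>1$. The observability inequalities of \cite{LWYZ,LuW,LW} follow from it. Proposition \ref{prop:sharp} shows that, in this class, the integral condition and the range of $q$ are optimal, and that no moment condition on $1/|E|$ can replace the lower bound.

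The second concerns arbitrary progressive sets, for scalar noise and power weights. Theorem \ref{thm:crit} gives a sufficient condition on $E$ in terms of one scalar increasing process. Theorem \ref{thm:iff} shows that, for the heat equation observed on a region that misses a ball, this condition characterizes the sets from which observability holds for all $q\in(1,2]$. We do not prove necessity for other equations. When $E$ ends at the time the Brownian motion hits a given level, the fourth order equation is observable and this heat equation is not, however high the level.

Several ingredients come from earlier work. Our controls follow the Lebeau--Robbiano scheme, and we measure time by the accumulated measure of $E$ as in \cite{MWZ,LW}. Energy estimates with a moving radius of analyticity go back to \cite{FT} and were brought to this problem in \cite{LuW}. The passage from an interpolation inequality to an approximate control is a standard regularization; compare \cite{PWX}. We apply these tools to the forward equation, where they are compatible with stopping times. The necessity proof rests on a separate, pathwise lower bound for the controlled heat equation.

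Section 2 contains the abstract theorems and the examples showing optimality. Section 3 applies them to a degenerate equation (Section 3.1), a fourth order equation (Section 3.2) and the heat equation (Section 3.3).

\section{An abstract equation}

We begin with the notation. Let $W$ be a one dimensional Brownian motion on a complete probability space $(\Omega,\cF,\bP)$, let $\{\cF_t\}$ be its augmented natural filtration, and fix $T>0$. The subscript $\F$ indicates progressively measurable processes, and $\|\cdot\|_{L^p}$ is the norm of $L^p(\Omega)$. Let $E\subset(0,T)\times\Omega$ be progressively measurable. We write $|E|$ for the Lebesgue measure of the section $E(\omega)$, so $|E|$ is a random variable.

Let $H$ and $U$ be real separable Hilbert spaces, both with norm $\|\cdot\|$. Let $A=-\Lambda$, where $\Lambda\ge0$ is self-adjoint on $H$, and let $\cE_\lambda$ be the spectral projection of $\Lambda$ on $[0,\lambda]$. A \emph{weight} is a concave increasing homeomorphism $\Phi$ of $[0,\infty)$. Given a weight, put
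\[
\|f\|_r=\|e^{r\Phi(\Lambda)}f\|,\qquad -1\le r\le1,
\]
and let $\langle\cdot,\cdot\rangle_r$ be the associated inner product.

Let $B(t,\omega)\in\cL(U,H)$ and $V(t,\omega),F(t,\omega)\in\cL(H)$ be strongly progressively measurable. We normalize $\|B\|\le1$. The controlled equation is
\begin{equation}\label{eq:for}
dy=(Ay+Vy+\chi_EBu)\,dt+Fy\,dW(t),\qquad y(0)=y_0\in H,
\end{equation}
and its adjoint is
\begin{equation}\label{eq:back}
dz=-(Az+V^*z+F^*Z)\,dt+Z\,dW(t),\qquad z(T)=\eta\in L^2_{\cF_T}(\Omega;H).
\end{equation}
On the coefficients we assume the following.

\smallskip
$\mathbf{(F)}$: There are progressive processes $a,b\ge0$ and a constant $M$ with $\int_0^T(a+b^2)dt\le M$ a.s., such that for all $f\in H$ and $r\in[0,1]$,
\[
\|Vf\|_{-r}\le a\|f\|_{-r},\qquad \|Ff\|_{-r}\le b\|f\|_{-r}.
\]

We say that the \emph{noise is scalar} if $V=0$ and $F\in L^\infty_\F(0,T;\R)$, as in \cite{LWYZ}. Then $\mathbf{(F)}$ holds for every weight.

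For $u\in L^2_\F(\Omega;L^1(0,T;U))$, equation \eqref{eq:for} has a unique mild solution in $L^2_\F(\Omega;C([0,T];H))$. This follows from the usual contraction argument, run on finitely many stochastic intervals on which $\int(a+b^2)dt$ is small. A solution of \eqref{eq:back} means a mild solution $(z,Z)$ in $L^2_\F(\Omega;C([0,T];H))\times L^2_\F(0,T;H)$. We need its existence only for scalar noise, where it is given by \cite[Theorem 4.10]{LZ}. It\^o's formula for $\langle\cE_\lambda y,\cE_\lambda z\rangle$ gives, as $\lambda\to\infty$,
\begin{equation}\label{eq:dual}
\E\langle y(T),\eta\rangle-\langle y_0,z(0)\rangle=\E\int_0^T\chi_E\langle u,B^*z\rangle\,dt.
\end{equation}

For $q\in(1,2]$ we write $p=q/(q-1)$. The inequality under study is
\begin{equation}\label{eq:obs}
\|z(0)\|\le C\,\Big\|\int_0^T\chi_E\|B^*z(t)\|\,dt\Big\|_{L^q}
\quad\text{for all solutions of \eqref{eq:back}}.
\end{equation}
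By \eqref{eq:dual} and H\"older's inequality, it holds as soon as every $y_0$ admits a progressive control with
\begin{equation}\label{eq:null}
y(T)=0\ \text{ a.s.},\qquad \Big\|\esssup_{0<t<T}\|u(t)\|\Big\|_{L^p}\le C\|y_0\|.
\end{equation}

We use two conditions on $B$. In both, $N\ge1$ is a constant and the inequality is required at every $(t,\omega)\in E$. The first is the hypothesis of \cite{LWYZ}.

\smallskip
$\mathbf{(H_\gamma)}$, where $\gamma\in(0,1)$: $\ \|\cE_\lambda f\|\le Ne^{N\lambda^\gamma}\|B^*\cE_\lambda f\|$ for all $f\in H$ and $\lambda>0$.

\smallskip
$\mathbf{(I_\Phi)}$: For a constant $\theta\in(0,1)$, $\ \|f\|\le N\|B^*f\|^\theta\|f\|_1^{1-\theta}$ whenever $\|f\|_1<\infty$.

\smallskip
Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a weight with
\begin{equation}\label{eq:dini}
\int_1^\infty\frac{\Phi(\lambda)}{\lambda^2}\,d\lambda<\infty.
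\end{equation}
Assume $\mathbf{(I_\Phi)}$, $\mathbf{(F)}$, and $|E|\ge m$ a.s.\ for a constant $m>0$. Choose $\lambda_0$ so that
\[
\Phi(\lambda_0)\ge2+\log N,\qquad
\int_{\lambda_0}^\infty\frac{\Phi(\lambda)}{\lambda^2}\,d\lambda\le\frac{\theta m}{36}.
\]
Then \eqref{eq:obs} holds for every $q\in(1,2]$, with
\begin{equation}\label{eq:const}
C=\frac{22}{m}\exp\Big(\frac{8\Phi(\lambda_0)}{\theta}+pM\Big).
\end{equation}
Moreover, each $y_0\in H$ admits one progressive control that satisfies \eqref{eq:null} with this constant for all $p\in[2,\infty)$.
\end{theorem}

\begin{remark}\label{rem:main}
By Lemma \ref{lem:interp} below, $\mathbf{(H_\gamma)}$ implies $\mathbf{(I_\Phi)}$ with $\Phi(\lambda)=2N\lambda^\gamma$. We can then take $C=\exp\big(C_{N,\gamma}(1+m^{-\gamma/(1-\gamma)})+pM\big)$. For deterministic $E$, constant $B$, scalar noise and $q=2$, Minkowski's inequality turns \eqref{eq:obs} into \cite[Theorem 2.1]{LWYZ}. By \cite{HL}, it is not enough to assume $\mathbf{(F)}$ for $r=0$.

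The proof is unchanged if the filtration is enlarged by an initial $\sigma$-field independent of $W$, as in \cite{LW}. The norms of $y_0$ and $z(0)$ are then taken in $L^p(\Omega;H)$ and $L^q(\Omega;H)$, respectively.
\end{remark}

When $|E|$ is not bounded below, it matters how $E$ is revealed over time. The next definition quantifies this.

\begin{definition}
A \emph{schedule} for $E$ consists of a stopping time $\sigma$ with $0<\sigma\le T$ and an adapted, nondecreasing, locally absolutely continuous process $\kappa$ on $[0,\sigma)$. We require that $\kappa(0)\ge1$ is a constant, that $\kappa'=0$ a.e.\ outside $E$, and that $\kappa(t)\to\infty$ as $t\uparrow\sigma$, almost surely. Its \emph{cost} is the random variable
\[
\cC_\gamma(\kappa)=\esssup_{0<t<\sigma}\ (1+\kappa'(t))\exp\Big(\kappa(t)-\int_0^t\kappa(s)^{1/\gamma}ds\Big).
\]
We say that $E$ satisfies $\mathbf{(S_\gamma)}$ if for every $p<\infty$ it has a schedule with $\cC_\gamma(\kappa)\in L^p(\Omega)$.
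\end{definition}

Up to a constant factor, $\kappa(t)^{1/\gamma}$ is the frequency below which the state has been removed at time $t$. The exponent compares the price of this removal with the dissipation gained so far.

\begin{theorem}\label{thm:crit}
Assume that the noise is scalar, that $\mathbf{(H_\gamma)}$ holds, and that $E$ satisfies $\mathbf{(S_\gamma)}$. Then for every $q\in(1,2]$ there is a constant $C$ for which \eqref{eq:obs} and \eqref{eq:null} hold.
\end{theorem}

We prepare the proofs with three lemmas.

\begin{lemma}\label{lem:interp}
Suppose that $\|\cE_\lambda f\|\le N_0e^{\Phi(\lambda)/2}\|B^*\cE_\lambda f\|$ on $E$ for all $f$ and $\lambda>0$, where $N_0\ge1$. Then $\mathbf{(I_\Phi)}$ holds with $\theta=1/2$ and $N=3N_0$.
\end{lemma}

\begin{proof}
Put $s=e^{\Phi(\lambda)/2}$, which takes every value in $(1,\infty)$. Since $\|f-\cE_\lambda f\|\le s^{-2}\|f\|_1$,
\[
\|f\|\le N_0s\|B^*f\|+(N_0s+1)\|f-\cE_\lambda f\|\le N_0s\|B^*f\|+2N_0s^{-1}\|f\|_1.
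\]
For $f\ne0$, let $s^2$ tend to $\|f\|_1/\|B^*f\|\in[1,\infty]$.
\end{proof}

\begin{lemma}\label{lem:K}
Assume $\mathbf{(I_\Phi)}$ and let $k\ge\log N$. There is a strongly progressive $K(t,\omega)\in\cL(H,U)$ such that, on $E$ and for all $h\in H$,
\[
\|Kh\|\le e^{2k/\theta}\|h\|,\qquad \|h+BKh\|_{-1}\le e^{-k}\|h\|.
\]
\end{lemma}

\begin{proof}
Put $J=e^{-\Phi(\Lambda)}$, $\e=e^{-k}$ and $R=N^{1/\theta}\e^{-(1-\theta)/\theta}\le e^{2k/\theta}$. Define
\[
Q=R^2JBB^*J+\e^2I,\qquad K=-R^2B^*JQ^{-1}J.
\]
A Neumann series shows that $Q^{-1}$, hence $K$, is strongly progressive. By $\mathbf{(I_\Phi)}$,
\[
\|Jg\|\le(R\|B^*Jg\|)^\theta(\e\|g\|)^{1-\theta}\le\langle Qg,g\rangle^{1/2},\qquad g\in H.
\]
For $g=Q^{-1}Jh$ this gives $\langle Qg,g\rangle=\langle h,Jg\rangle\le\|h\|\langle Qg,g\rangle^{1/2}$, that is,
\[
R^2\|B^*Jg\|^2+\e^2\|g\|^2\le\|h\|^2.
\]
Both claims follow, since $Kh=-R^2B^*Jg$ and $J(h+BKh)=\e^2g$.
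\end{proof}

Next we record an energy inequality. Let $dv=(Av+Vv+f)dt+Fv\,dW$, and let $r(t)\in[0,1]$ be adapted and Lipschitz. Apply It\^o's formula to $\|\cE_\lambda v\|_{-r(t)}^2$, let $\lambda\to\infty$, and use $\mathbf{(F)}$. This gives
\begin{equation}\label{eq:energy}
d\|v\|_{-r}^2\le\Big[(2c+2a+b^2)\|v\|_{-r}^2+2\|f\|_{-r}\|v\|_{-r}\Big]dt+2\langle Fv,v\rangle_{-r}\,dW
\end{equation}
for any constant $c\ge\sup_{t,\lambda}\big(-r'(t)\Phi(\lambda)-\lambda\big)$. An inequality between differentials means that the right side minus the left side is the differential of a nondecreasing process.

Fix $p\ge2$ and set
\[
\Gamma_t=\exp\Big(-\int_0^t(a+pb^2)\,ds\Big)\ge e^{-pM}.
\]

\begin{lemma}\label{lem:mom}
Let $s\le s'\le T$ be stopping times, and let $X\ge0$ be continuous and adapted on $[s,s']$. Suppose that
\[
dX\le(2c+2a+b^2)X\,dt+2\xi\,dW,\qquad|\xi|\le bX,
\]
where $c\ge0$ is progressive and $\int_s^{s'}c\,dt$ is at most a constant $\bar c$. Then
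\[
\Big\|\sup_{s\le t\le s'}\Gamma_tX_t^{1/2}\Big\|_{L^p}\le2e^{\bar c}\,\big\|\Gamma_sX_s^{1/2}\big\|_{L^p}.
\]
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $X^p$ is at most $2p(c+a+pb^2)X^p$. Hence $S_t=(\Gamma_te^{-\int_s^tc})^{2p}X_t^p$ is a nonnegative local supermartingale on $[s,s']$. Therefore $\bP(\sup S>x^2\mid\cF_s)\le\min(1,S_s/x^2)$ for $x>0$. Integrating in $x$ gives $\E[\sup S^{1/2}\mid\cF_s]\le2S_s^{1/2}$. Now take expectations and $p$-th roots.
\end{proof}

The following proposition is one step of the iteration. For a stopping time $s$, write $Y(s)=\big\|\Gamma_s\|y(s)\|\big\|_{L^p}$.

\begin{proposition}\label{prop:step}
Assume $\mathbf{(I_\Phi)}$ and $\mathbf{(F)}$. Let $k\ge\max(8,\log N)$ and $\delta>0$ satisfy $\Phi(\lambda)\le k/4+\delta\lambda$ for all $\lambda\ge0$. Let $s$ be a stopping time with $|E\cap(s,T)|\ge2\delta$ a.s.\ and $Y(s)<\infty$. Then there are a stopping time $s''\in[s,T]$ and a control on $[s,s'']$, both independent of $p$, such that $|E\cap(s,s'')|\le2\delta$ and
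\[
\Big\|\esssup_{s<t<s''}\Gamma_t\|u(t)\|\Big\|_{L^p}\le\frac2\delta\,e^{2k/\theta}\,Y(s),
\qquad Y(s'')\le e^{-k/2}\,Y(s).
\]
\end{proposition}

\begin{proof}
Put $\phi(t)=1-\delta^{-1}|E\cap(s,t)|$. Let $s'$ be the first zero of $\phi$, and let $s''=s'+\delta$. These are stopping times. Since $|E\cap(s',T)|\ge\delta$, we have $s''\le T$. Clearly $|E\cap(s,s'')|\le2\delta$.

Let $w$ solve the uncontrolled equation with $w(s)=y(s)$. With $K$ from Lemma \ref{lem:K}, take
\[
u=\delta^{-1}\chi_EKw\ \text{ on }[s,s'],\qquad u=0\ \text{ on }(s',s''].
\]
The bound on $u$ follows from \eqref{eq:energy} with $r=0$ and Lemma \ref{lem:mom} for $X=\|w\|^2$.

On $[s,s']$ the process $v=y-\phi w$ satisfies $v(s)=0$, $v(s')=y(s')$ and
\[
dv=(Av+Vv+f)\,dt+Fv\,dW,\qquad f=\delta^{-1}\chi_E(w+BKw).
\]
Let $X=e^{-2k}\|w\|^2+\|v\|_{-1}^2$. By Lemma \ref{lem:K},
\[
2\|f\|_{-1}\|v\|_{-1}\le2\delta^{-1}\chi_Ee^{-k}\|w\|\,\|v\|_{-1}\le\delta^{-1}\chi_EX.
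\]
So, by \eqref{eq:energy}, Lemma \ref{lem:mom} applies with $c=\chi_E/(2\delta)$ and $\bar c=1/2$. It gives
\[
\big\|\Gamma_{s'}\|y(s')\|_{-1}\big\|_{L^p}\le2e^{1/2}e^{-k}\,Y(s).
\]
On $[s',s'']$ take $r(t)=1-(t-s')/\delta$ and $X=\|y\|_{-r(t)}^2$. Then \eqref{eq:energy} holds with $f=0$ and $c=k/(4\delta)$. Lemma \ref{lem:mom} with $\bar c=k/4$ gives $Y(s'')\le4e^{1/2}e^{-3k/4}Y(s)$. Finally, $4e^{1/2}\le e^2\le e^{k/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\ge0$ define $k_n$, $\lambda_n$ and $\delta_n$ by
\[
k_n=4\Phi(\lambda_0)\Big(1+\frac\theta8\Big)^n,\qquad
\Phi(\lambda_n)=\frac{k_n}4,\qquad
\delta_n=\frac{\Phi(\lambda_n)}{\lambda_n}+2^{-n-3}m.
\]
Then $k_n\ge\max(8,\log N)$, and $\Phi(\lambda)\le k_n/4+\delta_n\lambda$ by concavity. Bounding $\Phi$ from below by a step function, we get
\[
\frac{\theta m}{36}\ge\frac{\Phi(\lambda_0)}{\lambda_0}+\sum_{n\ge1}\frac{\Phi(\lambda_n)-\Phi(\lambda_{n-1})}{\lambda_n}
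\ge\frac\theta9\sum_{n\ge0}\frac{\Phi(\lambda_n)}{\lambda_n}.
\]
Hence $2\sum_n\delta_n\le m$.

Starting from $s_0=0$, apply Proposition \ref{prop:step} with $(s_n,k_n,\delta_n)$ to obtain $s_{n+1}$ and the control on $[s_n,s_{n+1}]$. This is allowed because
\[
|E\cap(s_n,T)|\ge m-2\sum_{j<n}\delta_j\ge2\delta_n.
\]
Put $u=0$ after $s_\infty=\lim s_n\le T$. Since $\frac12\sum_{j<n}k_j=4(k_n-k_0)/\theta$,
\[
Y(s_n)\le e^{-4(k_n-k_0)/\theta}\|y_0\|.
\]
Using $k_n\ge k_0+n\theta$ and $\delta_n\ge2^{-n-3}m$, we find
\begin{align*}
e^{-pM}\Big\|\esssup_{0<t<T}\|u(t)\|\Big\|_{L^p}
&\le\sum_{n\ge0}\frac2{\delta_n}\,e^{(4k_0-2k_n)/\theta}\|y_0\|\\
&\le\frac{16}m\,e^{2k_0/\theta}\sum_{n\ge0}(2e^{-2})^n\|y_0\|
\le\frac{22}m\,e^{2k_0/\theta}\|y_0\|.
\end{align*}
In particular $u$ is admissible, and $y$ has continuous paths on $[0,T]$. As $Y(s_n)\to0$, we have $y(s_\infty)=0$, and $y(T)=0$ by uniqueness. This proves \eqref{eq:null} with the constant \eqref{eq:const}, and hence \eqref{eq:obs}.
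\end{proof}

For scalar noise, put
\begin{equation}\label{eq:exp}
\Theta_t=\exp\Big(\int_0^tF\,dW-\frac12\int_0^tF^2ds\Big).
\end{equation}
The variables $\sup_t\Theta_t$ and $\sup_t\Theta_t^{-1}$ have all moments. Multiplying $(y,u)$ by $\Theta$ maps the adapted solutions of the pathwise equation $y'=Ay+\chi_EBu$ bijectively onto the solutions of \eqref{eq:for}.

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Let $L=(16N)^{1/(1-\gamma)}$, and let $\kappa$ be a schedule of a.s.\ finite cost. We construct a progressive null control for $y'=Ay+\chi_EBu$ such that
\begin{equation}\label{eq:pathcost}
\esssup_t\|u(t)\|\le C\,\cC_\gamma(\kappa)^L\|y_0\|
\end{equation}
with a deterministic $C$. The theorem then follows from \eqref{eq:exp} and H\"older's inequality, on choosing a schedule whose cost is in $L^{2pL}(\Omega)$.

Put $\kappa_n=2^n\kappa(0)$ and $\mu_n=L\kappa_{n+1}^{1/\gamma}$. Let $s_n$ be the first time at which $\kappa=\kappa_n$. Then $\mu_n\ge L\kappa^{1/\gamma}$ on $[s_n,s_{n+1}]$. On $E$, regard $P=\cE_{\mu_{n+1}}B$ as a map into the range of $\cE_{\mu_{n+1}}$, and set $K_n=-P^*(PP^*)^{-1}\cE_{\mu_{n+1}}$. By $\mathbf{(H_\gamma)}$ and the inequality $2N\le e^N$,
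\[
\cE_{\mu_{n+1}}(I+BK_n)=0,\qquad1+\|K_n\|\le e^{2N\mu_{n+1}^\gamma}.
\]
On $[s_n,s_{n+1}]$ take $u=\chi_E\kappa_n^{-1}\kappa'K_nw_n$, where $w_n(t)=e^{(t-s_n)A}y(s_n)$. The function $\kappa_n^{-1}\kappa'$ vanishes outside $E$ and has integral one on this interval. Therefore
\[
y(s_{n+1})=\int_{s_n}^{s_{n+1}}\frac{\kappa'(t)}{\kappa_n}\,e^{(s_{n+1}-t)A}(I+BK_n)w_n(t)\,dt,
\]
and $\cE_{\mu_{n+1}}y(s_{n+1})=0$. For $n\ge1$ it follows that
\begin{align*}
\|w_n(t)\|&\le e^{-\mu_n(t-s_n)}\|y(s_n)\|,\\
\|y(s_{n+1})\|&\le e^{2N\mu_{n+1}^\gamma-\mu_n(s_{n+1}-s_n)}\|y(s_n)\|.
\end{align*}
For $n=0$ both bounds hold with the extra factor $e^{\mu_0T}$. Moreover,
\[
2N\sum_{j\le n}\mu_{j+1}^\gamma\le16NL^\gamma\kappa_n=L\kappa_n.
\]
Thus, for a.e.\ $t\in[s_n,s_{n+1}]$,
\[
\|u(t)\|\le e^{\mu_0T}\kappa'(t)\exp\Big(L\kappa(t)-L\int_0^t\kappa^{1/\gamma}ds\Big)\|y_0\|.
\]
Setting $u=0$ after $\sigma$, we obtain \eqref{eq:pathcost}. Finally, $y$ is continuous, $s_n\uparrow\sigma$, and for each $\lambda$ we have $\cE_\lambda y(s_n)=0$ for large $n$. Hence $y(\sigma)=y(T)=0$.
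\end{proof}

We end the section by showing that three hypotheses of Theorem \ref{thm:main} cannot be weakened. The example in (i) uses the freedom to let $B$ depend on time.

\begin{proposition}\label{prop:sharp}
\textup{(i)} Let $\Phi$ be any weight for which \eqref{eq:dini} fails. There are $\Lambda$ and a deterministic $B(t)$ satisfying $\mathbf{(I_\Phi)}$ on $E=(0,T)\times\Omega$ such that \eqref{eq:obs} fails for every $q$, with $V=F=0$.

\textup{(ii)} Let $H=U=\R$, $A=V=0$, $B=F=1$ and $E=(T/2,T)\times\Omega$. Any constant in \eqref{eq:obs} is at least $\frac2Te^{(p-1)T/4}$. In particular, \eqref{eq:obs} fails for $q=1$.

\textup{(iii)} Let $H=U=\R$, $A=V=F=0$ and $B=1$. For every nonincreasing $g:(0,T]\to[1,\infty)$ there is a progressive set $E$, with $|E|>0$ a.s.\ and $\E\,g(|E|)<\infty$, such that \eqref{eq:obs} fails for every $q$.
\end{proposition}

\begin{proof}
(i) Define $\lambda_n$ by $\Phi(\lambda_n)=2^{n+2}$, and put $\delta_n=2^{n-2}/\lambda_n$. The integral of $\Phi(\lambda)\lambda^{-2}$ over $(\lambda_n,\lambda_{n+1})$ is at most $32\delta_n$, so $\sum\delta_n=\infty$.

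Fix $j\ge1$. Put $t_j=0$ and $t_{n+1}=t_n+\delta_n$, and choose $J$ with $t_{J+1}>T$. On $H_j=\R^{\{j,\dots,J\}}$ let $\Lambda=\operatorname{diag}(\lambda_i)$. Let $h$ be the convex function with $h(0)=0$ and slope $\lambda_n$ on $[t_n,t_{n+1}]$. The functions
\[
z_i(t)=\exp\big(h(t_i)+\lambda_i(t-t_i)\big)
\]
solve $z'=\Lambda z$, and $\|z(0)\|\ge z_j(0)=1$. On $[t_n,t_{n+1})$, convexity gives $0<z_i\le z_n=e^h\le e^{2^{n-1}}$. On that interval define
\[
(B(t)^*f)_i=e^{-2^i}\Big(f_i-\chi_{\{i<n\}}\frac{z_i(t)}{z_n(t)}f_n\Big).
\]
Then $\|B(t)\|\le1$. Suppose that $f_i=0$ for $i>l$. If $l<n$ then $f_n=0$, and otherwise $|f_n|\le e^{2^l}\|B^*f\|$. In both cases
\[
\|f\|\le(1+\sqrt l\,)e^{2^l}\|B^*f\|\le e^{\Phi(\lambda_l)/2}\|B^*f\|.
\]
On the other hand,
\[
\|B(t)^*z(t)\|\le e^{2^{n-1}}\sum_{i\ge n}e^{-2^i}\le2e^{-2^{j-1}}.
\]
Take the direct sum of these systems over $j$. It satisfies $\mathbf{(I_\Phi)}$ by Lemma \ref{lem:interp}, and the solutions above violate \eqref{eq:obs} as $j\to\infty$.

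(ii) Let $\alpha=p-1$. For $t\le T/2$ put $z(t)=\exp(\alpha W(t)-\alpha^2t/2-\alpha t)$ and $Z=\alpha z$. After $T/2$ keep $z$ constant and put $Z=0$. This pair solves \eqref{eq:back}, with $z(0)=1$ and $\|z(T/2)\|_{L^q}=e^{-(p-1)T/4}$.

(iii) Let $t_n=4^{-n}T$ and $\Omega_n=\{W(2t_n)-W(t_n)>x_n\}$ for $n\ge1$. Choose $x_n$ so large that $\sum\bP(\Omega_n)g(t_n/2)<\infty$. With $t_0=T$, the set
\[
E=\bigcup_{n\ge1}\Big[(2t_n,t_{n-1})\times\Big(\Omega\setminus\bigcup_{i\ge n}\Omega_i\Big)\Big]
\]
is progressive. Let $\nu(\omega)$ be the largest $n$ with $\omega\in\Omega_n$, and $\nu=0$ if there is none. Then $\nu<\infty$ a.s.\ and $|E|\ge t_\nu/2$, so $\E\,g(|E|)<\infty$.

The martingale $z(t)=\bP(\Omega_n\mid\cF_t)/\bP(\Omega_n)$ solves \eqref{eq:back} and equals $1$ on $[0,t_n]$. It vanishes at all points of $E$ with $t>t_n$, since there $t>2t_n$ and $\omega\notin\Omega_n$. Thus $z(0)=1$, while $\int_0^T\chi_E|z|\,dt\le t_n\to0$.
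\end{proof}

\section{Applications}

We now treat the three equations considered in \cite{LWYZ}. Throughout, $H=U$ is the $L^2$ space of the spatial domain, and $E$ is progressively measurable.

\subsection{Stochastic degenerate equation}

Let $\alpha\in(0,2)$ and $Av=(x^\alpha v_x)_x$ on $(0,1)$, with $v(1)=0$. At the origin we impose $v(0)=0$ if $\alpha<1$, and $(x^\alpha v_x)(0)=0$ if $\alpha\ge1$. Let $B=\chi_G$, where $G\subset(0,1)$ has positive measure.

\begin{theorem}
Let the noise be scalar, and let $|E|\ge m>0$ a.s. Then the degenerate equation satisfies \eqref{eq:obs} and \eqref{eq:null} for every $q\in(1,2]$, with $C=C(\alpha,G,m)\,e^{pM}$.
\end{theorem}

\begin{proof}
By \cite[Lemma 3.9]{LWYZ}, which builds on \cite{BP}, the pair $(A,\chi_G)$ satisfies $\mathbf{(H_\gamma)}$ for some $\gamma\in(0,1)$. Apply Lemma \ref{lem:interp} and Theorem \ref{thm:main}.
\end{proof}

\subsection{Stochastic fourth order parabolic equation}

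Let $D\subset\R^d$ be a bounded connected open set of class $C^2$. We recall the spectral inequality of \cite[Theorems 3 and 5]{AEWZ}.

\begin{lemma}\label{lem:spec}
For each $\mu>0$ there is $N=N(D,\mu)\ge1$ such that the spectral projections of the Dirichlet Laplacian satisfy
\[
\|\cE_\lambda f\|\le Ne^{N\sqrt\lambda}\|\cE_\lambda f\|_{L^2(G)},\qquad f\in L^2(D),\ \lambda>0,
\]
for every measurable $G\subset D$ with $|G|\ge\mu$.
\end{lemma}

In \cite{AEWZ} the set $G$ lies in a small ball whose fourfold dilate is contained in $D$. To get the form above, cover all of $D$ except a set of measure $\mu/2$ by finitely many such balls.

Let $A=-\Delta^2$ with the boundary conditions $v=\Delta v=0$, so that $\Lambda$ is the square of the Dirichlet Laplacian. Let $B=\chi_G$ with $|G|>0$. By Lemma \ref{lem:spec}, $\mathbf{(H_{1/4})}$ holds. For $\ell>0$ put
\[
\tau_\ell=\inf\{t:W(t)=\ell\},\qquad E_\ell=\{(t,\omega):0<t<\min(T,\tau_\ell(\omega))\}.
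\]
The measure of $E_\ell$ is not bounded below by any positive constant.

\begin{theorem}\label{thm:fourth}
Let the noise be scalar. Suppose that $|E|\ge m>0$ a.s., or that $E=E_\ell$ for some $\ell>0$. Then for every $q\in(1,2]$ the fourth order equation satisfies \eqref{eq:obs} and \eqref{eq:null} with some constant $C$.
\end{theorem}

The first case follows from Theorem \ref{thm:main}. The second follows from Theorem \ref{thm:crit} and the next lemma.

\begin{lemma}\label{lem:hit}
The set $E_\ell$ satisfies $\mathbf{(S_\gamma)}$ for every $\gamma<1/2$.
\end{lemma}

\begin{proof}
Since $\gamma/(1-\gamma)<1$, we can choose $\alpha<1/2$ close to $1/2$, and then a large integer $n$, so that
\[
\nu:=\frac n{n\alpha-1}\Big(\frac1\gamma-1-\frac1n\Big)^{-1}\in(0,2).
\]
Let $\Xi$ be one plus the $\alpha$-H\"older seminorm of $W$ on $[0,T]$. For $t<\tau_\ell$ put
\[
v(t)=\frac2T+(\ell-W(t))^{-n},\qquad x(t)=1-\int_0^tv\,ds.
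\]
Let $\sigma=\sup\{t<\tau_\ell:x(t)>0\}\le T/2$.

Suppose that $t<\sigma$ and $h:=\ell-W(t)\le\ell/2$. Then $\Xi t^\alpha\ge W(t)\ge h$. On the interval of length $(h/\Xi)^{1/\alpha}\le t$ ending at $t$, we have $0<\ell-W\le2h$. Since $x(t)>0$, this gives $(2h)^{-n}(h/\Xi)^{1/\alpha}\le1$. Consequently
\[
v\le\bar v:=C\,\Xi^{n/(n\alpha-1)}\quad\text{on }[0,\sigma),
\]
with a constant $C\ge1$. In particular $\sigma<\tau_\ell$ and $x(\sigma)=0$.

So $\kappa=x^{-n}$ is a schedule for $E_\ell$, and $\kappa'\le n\bar v\kappa^{1+1/n}$. The last inequality implies $\int_0^t\kappa^{1/\gamma}ds\ge c\,\bar v^{-1}(\kappa(t)^{1/\gamma-1/n}-1)$ with a constant $c>0$. Hence
\[
\log\cC_\gamma(\kappa)\le C+\log\bar v+\sup_{k\ge1}\big(3k-c\,\bar v^{-1}k^{1/\gamma-1/n}\big)\le C\,\Xi^\nu.
\]
By Fernique's theorem $\Xi$ has Gaussian tails. As $\nu<2$, the cost has all moments.
\end{proof}

\subsection{Stochastic heat equation}

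Let $A=\Delta$. We first let the whole space-time observation set be random, in either of two settings.

(a) $D$ is as in Section 3.2, the boundary condition is Dirichlet, and the noise is scalar.

(b) $D=(\R/2\pi\mathbb Z)^d$, and $V,F$ are multiplications by real progressive random fields. For some constants $\rho>0$ and $M$, their spatial Fourier coefficients satisfy
\[
\int_0^T\Big[\sum_ne^{\rho|n|}|\widehat V(t,n)|+\Big(\sum_ne^{\rho|n|}|\widehat F(t,n)|\Big)^2\Big]dt\le M\quad\text{a.s.}
\]
This includes the coefficients of \cite{LuW,LW}, on taking $\rho$ smaller than their radius of analyticity.

\begin{theorem}\label{thm:moving}
Assume \textup{(a)} or \textup{(b)}. Let $\cG\subset(0,T)\times\Omega\times D$ be measurable for the product of the progressive and Borel $\sigma$-fields. Suppose that its space-time section $\cG(\omega)$ has measure at least $m>0$ a.s. Then there is $C_0$, depending only on $D,T,m$ and, in case \textup{(b)}, on $\rho$, such that
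\[
\|z(0)\|_{L^2(D)}\le C_0\,e^{pM}\,\Big\|\iint_{\cG(\omega)}|z(t,x)|\,dx\,dt\Big\|_{L^q}
\]
for all solutions of \eqref{eq:back} and all $q\in(1,2]$.
\end{theorem}

\begin{proof}
Let $G=G(t,\omega)$ be the spatial section of $\cG$. Put $\mu=m/(2T)$ and $E=\{(t,\omega):|G(t,\omega)|\ge\mu\}$. By Fubini's theorem, $E$ is progressive and $|E|\ge m/(2|D|)$.

In case (a), Lemmas \ref{lem:spec} and \ref{lem:interp} show that $\chi_G$ satisfies $\mathbf{(I_\Phi)}$ on $E$, with $\Phi(\lambda)=2N\sqrt\lambda$.

In case (b), take $\Phi(\lambda)=\rho\sqrt\lambda$. Condition $\mathbf{(F)}$ follows from Young's inequality, because $e^{-r\rho|n|}\le e^{\rho|n-l|}e^{-r\rho|l|}$. Fourier series give
\[
\|\partial^\alpha f\|_{L^\infty}\le C|\alpha|!\,(2/\rho)^{|\alpha|}\|f\|_1.
\]
We use the propagation of smallness of \cite[Theorem 4]{AEWZ}. It states that if $|\partial^\alpha f|\le S|\alpha|!\,\rho_1^{-|\alpha|}$ on a ball $B_{2R}$, and $G\subset B_R$ has measure at least $\mu$, then
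\[
\|f\|_{L^\infty(B_R)}\le N\|f\|_{L^1(G)}^\theta S^{1-\theta},
\]
where $N$ and $\theta\in(0,1)$ depend only on $d,R,\rho_1,\mu$. Applied to the periodic extension of $f$, it shows that $\chi_G$ satisfies $\mathbf{(I_\Phi)}$ on $E$.

In both cases put $B=\chi_Ge^{-\Phi(\Lambda)}$. Then
\[
\|\chi_Gf\|^2=\langle B^*f,e^{\Phi(\Lambda)}f\rangle\le\|B^*f\|\,\|f\|_1,
\]
so $B$ satisfies $\mathbf{(I_\Phi)}$ with $\theta/2$ in place of $\theta$. Heat kernel bounds show that $(1+\Lambda)^{-d}$ maps $L^1(D)$ into $L^2(D)$, and hence so does $e^{-\Phi(\Lambda)}$. Thus $\|B^*z\|\le C\|z\|_{L^1(G)}$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

Our last two theorems give the converse of Theorem \ref{thm:crit} for the heat equation, and show that the exponent $1/2$ in Lemma \ref{lem:hit} is critical.

\begin{theorem}\label{thm:iff}
Assume \textup{(a)}. Let $B=\chi_G$, where the fixed measurable set $G\subset D$ has positive measure and is disjoint from some ball in $D$. For a progressive set $E$, the following are equivalent.

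\textup{(i)} For every $q\in(1,2]$, inequality \eqref{eq:obs} holds with some constant $C$.

\textup{(ii)} $E$ satisfies $\mathbf{(S_{1/2})}$.
\end{theorem}

\begin{theorem}\label{thm:hit}
Under the assumptions of Theorem \ref{thm:iff}, let $\ell>0$. There is no constant $C$ such that
\begin{equation}\label{eq:L2}
\|z(0)\|^2\le C\,\E\int_0^{\min(T,\tau_\ell)}\!\!\int_G|z|^2\,dx\,dt
\end{equation}
for all solutions of \eqref{eq:back}. In particular, \eqref{eq:obs} fails on $E_\ell$ for every $q\in(1,2]$.
\end{theorem}

\begin{remark}
The obstruction in Theorem \ref{thm:hit} is adaptedness. A controller who knew $\tau_\ell$ in advance would pay at most $Ce^{C/\tau_\ell}\sup_t\Theta_t$, with $C$ independent of $\ell$. This is square integrable when $\ell$ is large.
\end{remark}

Both theorems rest on a deterministic lower bound. Let $e_1>0$ be the normalized first Dirichlet eigenfunction, with eigenvalue $\lambda_1$. Let $f\in L^1(0,\infty;L^2(D))$ vanish for $x\notin G$, and consider
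\begin{equation}\label{eq:det}
y'=\Delta y+f,\qquad y(0)=e_1,\qquad R(t):=1+\int_0^t\|f\|\,ds.
\end{equation}
Note that $\|y(t)\|\le R(t)$.

Let $x_0$ be the center of a ball in $D\setminus G$. Extend $y$ by $e^{-\lambda_1t}e_1$ for $-1\le t<0$. Then $y$ solves the homogeneous heat equation in that ball for all $t>-1$. We use the classical interior analyticity estimate, obtained by iterating the interior gradient estimate. It gives $C,\rho_0>0$, independent of $f$, such that
\begin{equation}\label{eq:analytic}
|\partial_x^\alpha y(t,x)|\le CR(t)\,\alpha!\,\rho_0^{-|\alpha|},\qquad t\ge0,\ |x-x_0|_\infty\le\rho_0.
\end{equation}
For $\rho<\rho_0$, let $Q$ be the cube $|x-x_0|_\infty<\rho$, and put
\[
[g]=\sum_\alpha\frac{|\partial^\alpha g(x_0)|}{\alpha!}\,\rho^{|\alpha|}.
\]
A polynomial $P$ of degree at most $j\ge1$ satisfies
\begin{equation}\label{eq:poly}
[\Delta P]\le\rho^{-2}j^2[P],\qquad[P]\le\rho^{-d/2}C_d^{\,j}\|P\|_{L^2(Q)},
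\end{equation}
where $C_d\ge1$ depends only on $d$. The second bound follows by scaling and expanding in products of Legendre polynomials. We fix $\rho=\rho_0/(2eC_d)$.

\begin{lemma}\label{lem:local}
There are $c>0$ and $C_1\ge1$, independent of $f$, such that the following hold for $k\ge C_1$ and $0\le s<t$.

\textup{(i)} If $R(t)\le e^k$, $[y(s)]\ge e^{-k}$ and $t-s\le c/k$, then $[y(t)]\ge e^{-2k}$.

\textup{(ii)} If $R(s)\le e^k$ and $[y(s)]\ge e^{-k}$, then $\|\cE_{C_1k^2}\,y(s)\|\ge e^{-C_1k}$.

\textup{(iii)} $\displaystyle\|y(t)\|^2\le R(t)\,e^{C_1+C_1/(t-s)}\Big([y(t)]+\int_s^t\|f\|\,dt'\Big)$.
\end{lemma}

\begin{proof}
Let $P_j$ be the Taylor polynomial of degree $j$ of $y(t)$ at $x_0$. By \eqref{eq:analytic} and the choice of $\rho$,
\[
[y-P_j]+[\Delta(y-P_j)]\le CR\,(eC_d)^{-j}.
\]
The Taylor series of $y(t)$ converges to it on $Q$, so $[\,\cdot\,]$ dominates the supremum on $Q$ of both $y$ and $y-P_j$. Together with \eqref{eq:poly}, this gives for all $j\ge1$
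\begin{equation}\label{eq:two}
[\Delta y]\le C_2\big(j^2[y]+Re^{-j}\big),\qquad[y]\le C_2\big(C_d^{\,j}\|y\|+Re^{-j}\big),
\end{equation}
with a constant $C_2\ge1$. Below we take $j=\lceil4k\rceil\le5k$.

(i) Since $\partial_ty=\Delta y$ near $x_0$, the function $[y(\cdot)]$ is locally Lipschitz. On $(s,t)$,
\[
\frac d{dt}[y]\ge-[\Delta y]\ge-25C_2k^2[y]-C_2e^{-3k}.
\]
With $c=1/(50C_2)$ we obtain $[y(t)]\ge e^{-3k/2}-e^{-3k}\ge e^{-2k}$.

(ii) Switch $f$ off after time $s$ and apply (i). The function $g=e^{(c/k)\Delta}y(s)$ then satisfies $[g]\ge e^{-2k}$. For large $k$, the second bound in \eqref{eq:two} gives $\|g\|\ge e^{-C_3k}$ with a constant $C_3$. On the other hand, $\|g\|\le\|\cE_\lambda y(s)\|+e^{k-c\lambda/k}$. Take $\lambda=C_1k^2$ with $C_1$ large.

(iii) Let $g=e^{(t-s)\Delta}y(s)$. Lemmas \ref{lem:spec} and \ref{lem:interp} for the set $Q$, with $\Phi(\lambda)=2N\sqrt\lambda$, give
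\[
\|g\|^2\le9N^2\|g\|_{L^2(Q)}\,e^{N^2/(t-s)}R(t).
\]
It remains to use $\|y(t)-g\|\le\int_s^t\|f\|\,dt'\le R(t)$ and $\|y(t)\|_{L^2(Q)}\le C[y(t)]$.
\end{proof}

The next proposition turns any null control into a schedule, without looking into the future.

\begin{proposition}\label{prop:extract}
There is $K=K(D,G)\ge1$ with the following property. Let $f$ be a progressive process with paths in $L^1(0,T;L^2(D))$, vanishing for $x\notin G$ and for $(t,\omega)\notin E$. Suppose that the solution of \eqref{eq:det} satisfies $y(T)=0$ a.s. Put $X=(K+1)(1+\log R(T))$. Then $E$ has a schedule such that
\begin{equation}\label{eq:extract}
\kappa(t)\le X+\int_0^t\kappa^2ds\quad(t<\sigma),\qquad
\cC_{1/2}(\kappa)\le e^X\Big(1+\esssup_t\|f(t)\|\Big).
\end{equation}
\end{proposition}

\begin{proof}
We fix $L>4(3C_1+7+2C_1/c)$, then a small $\e>0$ depending on $L,c,C_1$, and then a large $K$. Put $r=1+\log R$. For each $\omega$, let $(\kappa,\psi)$ be the maximal solution of
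\[
e^{\kappa(t)}=e^K+\int_0^te^{\psi}\|f\|\,ds,\qquad
\psi(t)=Kr(t)+\int_0^t\kappa^2ds.
\]
It is given by Picard iteration, so it is adapted. Both functions are nondecreasing, $\kappa(0)=\psi(0)=K$, and $\kappa'=e^{\psi-\kappa}\|f\|$ vanishes outside $E$. We have
\[
e^\kappa\le e^\psi R,\qquad\kappa'\exp\Big(\kappa-\int_0^t\kappa^2ds\Big)=e^{Kr}\|f\|,
\]
and these relations give \eqref{eq:extract}. Either $\kappa$ tends to infinity at some time $\sigma\le T$, or the solution exists on all of $[0,T]$. We exclude the second case by showing that it implies
\begin{equation}\label{eq:claim}
[y(t)]>e^{-\e\psi(t)}\qquad\text{for all }t\in[0,T].
\end{equation}

For large $K$ this holds at $t=0$, since $[e_1]>0$. Suppose that $t>0$ is the first time of equality. Put
\[
\psi_*=\frac{\psi(t)}L,\qquad k=\e\psi_*,\qquad t_1=t-\frac ck,\qquad t_2=t-\frac{4c}{Lk}.
\]
Thus $[y(t)]=e^{-Lk}$ and $t_2-t_1\ge c/(2k)$. Since $k\ge\e Kr(t)/L$, a large $K$ ensures that $k\ge C_1$, $R(t)\le e^k$ and $[e_1]\ge e^{-k}$.

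\emph{Step 1: the solution is small near $x_0$ at time $t_2$.}
Apply Lemma \ref{lem:local}(i) with the parameters $k$ and $Lk/4$. Since $[y(t)]$ is smaller than both $e^{-2k}$ and $e^{-Lk/2}$, we get
\begin{equation}\label{eq:small}
t_1>0,\qquad[y(t_1)]<e^{-k},\qquad[y(t_2)]<e^{-Lk/4}.
\end{equation}
As \eqref{eq:claim} holds at $t_1$, it follows that $\psi(t_1)>\psi_*$.

\emph{Step 2: the source is small on an interval ending at $t_2$.}
From $\kappa(t_2)^2(t-t_2)\le\psi(t)$ we obtain, for small $\e$,
\[
\kappa(t_2)^2\le\frac{\e L^2}{4c}\,\psi_*^2<\frac{\psi_*^2}4.
\]
Hence $2\kappa<\psi_*<\psi$ on $[t_1,t_2]$. Let $s$ be the last time in $[0,t_2]$ at which $2\kappa\ge\psi$; this inequality holds at time $0$. Then $s<t_1$, $\psi(s)=2\kappa(s)<\psi_*$, and $\psi\ge2\kappa$ on $[s,t_2]$. Therefore
\begin{equation}\label{eq:source}
\int_s^{t_2}e^{\psi/4}\|f\|\,dt'=\int_s^{t_2}\kappa'e^{\kappa-3\psi/4}dt'
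\le\int_s^{t_2}\kappa'e^{-\kappa/2}dt'\le2e^{-\psi(s)/4}.
\end{equation}
In particular, for $\e\le1/L$,
\begin{equation}\label{eq:source2}
\int_{t_1}^{t_2}\|f\|\,dt'\le2e^{-\psi_*/4}\le2e^{-Lk/4}.
\end{equation}

\emph{Step 3: a low frequency part survives until $t_2$.}
Since $\psi(s)\ge Kr(s)$ and \eqref{eq:claim} holds at $s$, Lemma \ref{lem:local}(ii) applies at $s$ with the parameter $\e\psi(s)$. With $\lambda=C_1\e^2\psi(s)^2=4C_1\e^2\kappa(s)^2$, it gives
\[
\|\cE_\lambda y(s)\|\ge e^{-C_1\e\psi(s)}.
\]
For $t'\in[s,t_2]$ and small $\e$, the definition of $\psi$ yields
\[
\lambda(t'-s)\le4C_1\e^2\psi(t')\le\min\{\psi(t')/4,\ k\}.
\]
Integrate $\frac d{dt}\|\cE_\lambda y\|\ge-\lambda\|\cE_\lambda y\|-\|f\|$ over $[s,t_2]$ and use \eqref{eq:source}. For $C_1\e\le1/8$ and large $K$,
\[
e^k\|y(t_2)\|\ge e^{-C_1\e\psi(s)}-2e^{-\psi(s)/4}\ge\tfrac12e^{-C_1\e\psi(s)}\ge\tfrac12e^{-C_1k}.
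\]
Thus $\|y(t_2)\|\ge e^{-(C_1+2)k}$.

Finally, apply Lemma \ref{lem:local}(iii) on $[t_1,t_2]$, together with \eqref{eq:small} and \eqref{eq:source2}. We get
\[
e^{-2(C_1+2)k}\le3\exp\Big(k+C_1+\frac{2C_1k}c-\frac{Lk}4\Big).
\]
Since $k\ge1$, this contradicts the choice of $L$. So \eqref{eq:claim} holds, which is impossible when $y(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
By Lemma \ref{lem:spec} and Theorem \ref{thm:crit}, (ii) implies (i).

Assume (i), and fix $q\in(1,2]$. The functional $\chi_E\chi_Gz\mapsto-\langle e_1,z(0)\rangle$ is well defined and bounded for the norm of $L^q(\Omega;L^1(0,T;H))$. By the Hahn--Banach theorem it extends to $L^2((0,T)\times\Omega;H)$ with the same bound. Since $q\le2$, the extension is represented by some $\tilde u\in L^2((0,T)\times\Omega;H)$. The converse of H\"older's inequality gives $\esssup_t\|\tilde u(t)\|\in L^p(\Omega)$.

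Let $u$ be a progressive version of $\E[\tilde u(t)\mid\cF_t]$. It has the same pairing as $\tilde u$ with adapted processes, and $\esssup_t\|u(t)\|\in L^p(\Omega)$ by Doob's inequality. By \eqref{eq:dual}, the solution of \eqref{eq:for} with $y_0=e_1$ satisfies $\E\langle y(T),\eta\rangle=0$ for all $\eta$. Hence $y(T)=0$.

With $\Theta$ from \eqref{eq:exp}, Proposition \ref{prop:extract} applies to $f=\Theta^{-1}\chi_E\chi_Gu$, and $\esssup_t\|f\|\in L^{p/2}(\Omega)$. It gives a schedule with
\[
\cC_{1/2}(\kappa)\le C\big(1+\esssup_t\|f\|\big)^{K+2}\in L^{p/(2K+4)}(\Omega).
\]
As $K$ does not depend on $p$, and $p$ can be arbitrarily large, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hit}]
Suppose that \eqref{eq:L2} holds. By the Riesz theorem and \eqref{eq:dual}, some $u\in L^2_\F(0,T;H)$ steers $e_1$ to zero in \eqref{eq:for} with $E=E_\ell$. Apply Proposition \ref{prop:extract} to $f=\Theta^{-1}\chi_{E_\ell}\chi_Gu$. We have $\E R(T)<\infty$, so
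\begin{equation}\label{eq:moment}
\E\,e^{X/(K+1)}<\infty.
\end{equation}
The schedule increases only on $E_\ell$, so $\sigma\le\tau_\ell$. Put $I(t)=\int_0^t\kappa^2ds$. By \eqref{eq:extract}, $I'\le(X+I)^2$ and $I(t)\to\infty$ as $t\uparrow\sigma$. Integrating this differential inequality gives
\begin{equation}\label{eq:deadline}
X\ge\frac1{\sigma-t}-I(t),\qquad t<\sigma.
\end{equation}

Let $\ell_*$ be the essential supremum of the random variable $\max_{t\le\sigma}W(t)$. Since $0<\sigma\le\tau_\ell$, we have $0<\ell_*\le\ell$. Choose $h\in(0,\ell_*)$ with $2h^2<1/(K+1)$, and put $\tau_\pm=\tau_{\ell_*\pm h}$. Then $\sigma\le\tau_+$ a.s. The event $\{\tau_-<\sigma\}$ belongs to $\cF_{\tau_-}$ and has positive probability. On this event $I(\tau_-)$ is finite and $\cF_{\tau_-}$-measurable, and \eqref{eq:deadline} gives
\[
X\ge\frac1{\tau_+-\tau_-}-I(\tau_-).
\]
By the strong Markov property, $(\tau_+-\tau_-)^{-1}$ is independent of $\cF_{\tau_-}$ and has the law of $W(1)^2/(4h^2)$. By the choice of $h$, its exponential moment of order $1/(K+1)$ is infinite. This contradicts \eqref{eq:moment}.
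\end{proof}

\end{document}
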